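# AN ITERATED LOGARITHM LAW FOR THE POSTERIOR VARIANCE IN PRODUCT PARTITION MODELS

Claude

*Autonomous unpublished manuscript*

The normal product partition model represents a sequence of $n$ means by a step function. We study its posterior when the true means follow a piecewise smooth function $f$ that is not a step function. The errors are normal with known variance, and the prior probability of a change at each point either lies between $n^{-C}$ and $n^{-1/3-c}$ or is itself uniformly distributed. We show that the expected posterior variance per observation is asymptotic to a constant times $n^{-2/3}\log\log n\int|f'|^{2/3}$. The constant is the same for all these priors, and comes from the ground state energy of an elastic chain in a Brownian potential. We also find the asymptotic number and lengths of the blocks, and the exact leading term of the mean square error of the posterior mean. This error exceeds the posterior variance by a factor of order $(\log n)^{2/3}/\log\log n$. To first order, the average over all partitions is a single staircase.

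*Key words and phrases.* Product partition models, change points, posterior variance, degrees of freedom, Brownian potential.

## 1. Introduction.

In the normal product partition model, the observations $X_1,\ldots,X_n$ are independent $N(\mu_i,1)$, and the means are constant within the $b$ blocks of a random partition $\rho$. Each gap between observations is a change point with probability $p$, independently of the other gaps. Each block receives an independent level from $N(0,\sigma_0^2)$. The model goes back to Duncan (1956) and Yao (1984), and is the leading example in Barry and Hartigan (1992). The usual estimate is the posterior mean $\hat\mu$, an average over all partitions.

The theorems of Barry and Hartigan concern the recovery of a true partition. Two of their reasons for using product models apply just as well when there is none. In their histogram example, they expect the data to choose long blocks where the underlying function varies slowly and short ones where it varies quickly. They also report that averaging over partitions gives smaller errors than selecting one. To judge these claims we must know how long the blocks are, and how much the posterior varies from one partition to another.

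In this paper we answer both questions for the normal model when the true means are $\theta_i=f(i/n)$, with $f$ piecewise smooth and
$$\Gamma=\int_0^1|f'(t)|^{2/3}\,dt>0 .$$
Suppose that $p=n^{-\gamma}$ for some $\gamma>1/3$. The main result is
$$E\,\frac1n\sum_i\operatorname{Var}(\mu_i\mid\mathbf X)\sim\frac{4^{4/3}a}{9}\,\Gamma\,\frac{\log\log n}{n^{2/3}},\tag{1}$$
where $a$ is an absolute constant defined in Section 3. Neither $\gamma$ nor $\sigma_0$ appears. The actual error does depend on the prior, and is of larger order:
$$E\,\frac1n\sum_i(\hat\mu_i-\theta_i)^2\sim\frac{\Gamma}{12^{1/3}}\left(\frac{(\gamma-1/3)\log n}{n}\right)^{2/3}.\tag{2}$$
Block lengths are asymptotically proportional to $|f'|^{-2/3}$. If $p$ is given a uniform prior distribution, the same results hold with $\gamma=2/3$.

Here is an informal explanation of (1). The posterior charges a price $L$, of order $\log n$, for each block. It therefore arranges about $K\asymp(n/L)^{1/3}$ change points at a preferred spacing, as if they were joined by springs of stiffness $L$. The noise pulls at each change point through a Brownian potential of size $\sqrt L$. Moving $k$ consecutive change points by $x$ block lengths costs about $Lx^2/k$ and may gain about $\sqrt{Lkx}$. The best move has $x\asymp kL^{-1/3}$ and gains $L^{1/3}$ per change point, *whatever the value of $k$*. Every dyadic scale up to $k\asymp L^{1/3}$ contributes equally, for a total gain of $KL^{1/3}\log L\asymp n^{1/3}\log\log n$. The posterior variance is the derivative of this gain with respect to the size of the noise. The proof shows that this picture is correct to the leading constant.

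## 2. Smooth means.

The data are $X_i=\theta_i+\xi_i$, with $\theta_i=f(i/n)$ and the $\xi_i$ independent $N(0,1)$. Other known error variances and prior means reduce to this case by a change of units. We fix $\sigma_0>0$ and make two assumptions.

(A) Outside a finite set, $f$ is twice differentiable. The functions $f,f',f''$ are bounded, and $\Gamma>0$.

(B) With $q=p/(1-p)$, the quantity $L=\log\{1/(qn^{1/3})\}$ satisfies $c_1\log n\le L\le c_2\log n$ for some $c_1,c_2>0$.

Thus $f$ may have jumps, turning points and flat stretches. Define
$$h(t)=\left(\frac{12Ln^2}{f'(t)^2}\right)^{1/3},\qquad K=\int_0^1\frac{n\,dt}{h(t)}=\Gamma\left(\frac n{12L}\right)^{1/3}.$$
These will be the local block length and the number of blocks. From now on $(\rho,\mu)$ is a draw from the posterior, and $E$ averages over both the data and the draw. The expected total posterior variance is
$$V=E\sum_i\operatorname{Var}(\mu_i\mid\mathbf X)=E\|\mu-\hat\mu\|^2 .$$
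The letters $c$ and $C$ denote positive constants that may change from line to line.

Previous work on smooth functions with step function priors has mostly given bounds. Coram and Lalley (2006) prove consistency in binary regression. Ročková and van der Pas (2020) bound the rate of contraction and the number of blocks, and Ročková and Rousseau (2024) obtain local rates. Simensen, Christensen and Hjort (2025) bound the risk of the most probable histogram. The closest work on posterior spread is that of Rousseau and Szabó (2020). For priors that mix over a fixed sequence of models, they show that credible balls can need inflating by $\sqrt{\log n}$. In the present model the change points are free to move, and their movement supplies nearly all of the variance. We know of no earlier determination of its order.

Let $\Pi$ give mass $q^b$ to each partition with $b$ blocks, with independent $N(0,\sigma_0^2)$ levels. The prior is $(1-p)^{n-1}q^{-1}\Pi$. Put
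$$Z(s)=\int\exp\left\{s\,\xi\cdot(\mu-\theta)-\tfrac12\|\mu-\theta\|^2\right\}d\Pi,\qquad F(s)=E\log Z(s).$$
For a block $I$ of length $\ell$, with averages $\bar\theta_I$ and $\bar\xi_I$, write
$$B_I=\sum_{i\in I}(\bar\theta_I-\theta_i)^2,\qquad G_I=\sum_{i\in I}(\bar\theta_I-\theta_i)\xi_i,\qquad z_I=\sqrt\ell\,\bar\xi_I .$$
Sums over the blocks of $\rho$ are written $B(\rho)$ and $G(\rho)$. Integrating out the levels gives the product form
$$Z(s)=\sum_\rho\prod_{I\in\rho}\frac{q}{\sqrt{1+\sigma_0^2\ell}}\exp\left\{sG_I-\frac{B_I}2+\frac{s^2z_I^2}2-\frac{(\bar\theta_I+s\bar\xi_I)^2}{2(\sigma_0^2+1/\ell)}\right\}.\tag{3}$$

The following is a form of the identity of Stein (1981).

**LEMMA 1.** *The function $F$ is convex, and $F'(1)=V$.*

**PROOF.** The logarithm of a Laplace transform is convex. At $s=1$ the normalized integrand is the posterior, so $F'(1)=E\,\xi\cdot(\hat\mu-\theta)$. Since $\partial\hat\mu_i/\partial X_i=\operatorname{Var}(\mu_i\mid\mathbf X)$, integration by parts gives the result. These steps are justified because, given $\rho$, the posterior is normal with mean of norm at most $\|\mathbf X\|$ and covariance at most the identity. □

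We will use a standard property of convexity. If differentiable convex functions converge on an open interval to a differentiable function, then their derivatives converge too. It is therefore enough to evaluate $F(s)$ accurately near $s=1$.

## 3. An elastic chain.

Let $W_0,W_1,\ldots$ be independent two-sided Brownian motions vanishing at zero. For a real vector $y=(y_0,\ldots,y_N)$, put
$$\mathcal W(y)=\sum_{j=1}^{N-1}W_j(y_j),\qquad D(y)=\frac12\sum_{j=1}^N(y_j-y_{j-1})^2,$$
$$M_N=\sup_{y_0=y_N=0}\{\mathcal W(y)-D(y)\}.$$
By Brownian scaling, for $\alpha,\beta>0$,
$$\sup_{y_0=y_N=0}\{\alpha\mathcal W(y)-\beta D(y)\}\ \overset{d}{=}\ \alpha^{4/3}\beta^{-1/3}M_N.\tag{4}$$

We rely on the following homogenization theorem of Otto, Palmieri and Wagner (2025). *There is a constant $a\in(0,\infty)$ such that*
$$M_N/(N\log N)\to a\quad\text{in probability.}\tag{5}$$
We need this only as $N\to\infty$ through powers of two, and $N$ will always be such a power. The accumulation of equal gains over many scales is familiar from grid matching [Leighton and Shor (1989)] and from the random field Ising model [Ding and Wirth (2023)].

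We also use two facts about suprema $\sup_t(Y_t+c_t)$, where $Y$ is a centered Gaussian process and $c$ is nonrandom; see Adler and Taylor (2007), Chapter 2.

*Comparison* (Sudakov–Fernique). If $E(Y_t-Y_{t'})^2\le E(Y'_t-Y'_{t'})^2$ for all $t,t'$, then $E\sup(Y_t+c_t)\le E\sup(Y'_t+c_t)$.

*Concentration.* If every $Y_t$ has variance at most $\sigma^2$, the supremum differs from its mean, or from its median, by more than $x$ with probability at most $2e^{-x^2/2\sigma^2}$. Hence, if $k$ such suprema have means at most $x_0\ge0$, the maximum of these and zero has mean at most $x_0+C\sigma\sqrt{\log(k+1)}$.

**LEMMA 2.** (a) *The convergence* (5) *holds in mean. It also holds in mean if the supremum is restricted to $D(y)\le r_NN\log N$, where $r_N\to\infty$.*

(b) *If $k\ge1$, $m+2k\le N$ and $v>0$, then*
$$E\sup_{y_0,y_m\in[0,v]}\left\{\alpha\sum_{j=0}^mW_j(y_j)-\beta D(y)\right\}\le\alpha^{4/3}\beta^{-1/3}EM_N+\beta v^2/k .$$

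**PROOF.** (a) Let $Y_r$ be the supremum of $\mathcal W-D/2$ over $D\le2rN\log N$. By (4) and (5), its median is at most $CN\log N$, uniformly in $r\geq 1$. On this set
$$\operatorname{Var}\mathcal W(y)=\sum|y_j|\le2N^2(r\log N)^{1/2}.$$
Also $M_N$ is at most the largest of $Y_1$ and the variables $Y_r-\frac12rN\log N$, $r=2,4,8,\ldots$. Concentration shows that $M_N/(N\log N)$ is bounded in $L^2$, which proves the first claim.

A maximizer $y^*$ satisfies $D(y^*)/2\le\sup(\mathcal W-D/2)=O_p(N\log N)$. Thus the restricted supremum, which lies between $0$ and $M_N$, equals $M_N$ with probability tending to one.

(b) Place a maximizer in positions $k,\ldots,k+m$ of a chain of length $N$, and join its ends linearly to zero at positions $0$ and $N$. This adds at most $v^2/k$ to $D$. The Brownian motions at the new positions are independent of the maximizer, so their contribution has mean zero. Now apply (4). □

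Change points differ from this chain in three ways. Their number is free, their energy is not quadratic, and they all feel the same noise. Let $W$ be a single Brownian motion. For $t=(t_0<\cdots<t_m)$, let $\psi_t(x)=(t_{j-1}+t_j)/2-x$ on the block $(t_{j-1},t_j]$, and let $\psi_t=0$ elsewhere. Define
$$g(t)=\int\psi_t\,dW,\qquad e(t)=\sum_{j=1}^m\phi(t_j-t_{j-1}),$$
where
$$\phi(\ell)=\frac{\ell^3-3\ell+2}6=\frac{(\ell-1)^2(\ell+2)}6 .$$
For a single block, integration by parts gives
$$g(x,y)=\int_x^yW(u)\,du-\tfrac12(y-x)\{W(x)+W(y)\}.\tag{6}$$

**LEMMA 3.** *Let $t$ and $t'$ each have $m$ blocks, with all lengths within $\kappa\le1/4$ of $1$. Put $\Delta_j=|t_j-t_j'|$. Then $E\{g(t)-g(t')\}^2\le C\sum_0^m\Delta_j$. If also $\max\Delta_j\le\kappa$, then*
$$(1-C\kappa)\sum_{j=1}^{m-1}\Delta_j\le E\{g(t)-g(t')\}^2\le(1+C\kappa)\sum_{j=0}^m\Delta_j .$$

**PROOF.** The expectation is $\int(\psi_t-\psi_{t'})^2$, which is at most $2\int|\psi_t-\psi_{t'}|$. The $j$th blocks of $t$ and $t'$ have midpoints at most $(\Delta_{j-1}+\Delta_j)/2$ apart, and their symmetric difference has length at most $\Delta_{j-1}+\Delta_j$. Summing over $j$ gives the first bound.

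Now let $\max\Delta_j\le\kappa$. The intervals between $t_j$ and $t_j'$ are disjoint. On the $j$th of them, $|\psi_t-\psi_{t'}|=1+O(\kappa)$ if $0<j<m$, and $|\psi_t-\psi_{t'}|\le1$ if $j=0$ or $m$. Elsewhere the difference is zero or a shift of midpoints, and contributes $O(\kappa\sum\Delta_j)$ in all. □

**LEMMA 4.** *Let $Q(\varepsilon,T)$ be the supremum of $\varepsilon g(t)-e(t)$ over all finite partitions $0=t_0<\cdots<t_m=T$. Put $\lambda=\varepsilon^{2/3}$ and $\Lambda=\log(1/\lambda)$. As $\varepsilon\to0$, uniformly in $0<T\le\varepsilon^{-4}$,*
$$EQ(\varepsilon,T)=(a+o(1))\,T\lambda^2\Lambda+O(1).$$
*The same is true if we allow only the one-block partition and partitions whose blocks all have length at least $1/2$.*

**PROOF.** We divide $[0,T]$ into windows. They will be short enough for Lemma 3 to apply, yet long enough to contain almost all of the relevant scales. Choose $N$ with $1/(2\Lambda)<N\lambda\le1/\Lambda$, and put
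$$v=N\lambda,\qquad U=N\lambda^2,\qquad e_1=U\Lambda^{3/2}.$$
Then $\log N\sim\Lambda$, and
$$\sqrt{Ne_1}\le\Lambda^{-1/4},\qquad\varepsilon\sqrt N\le U\sqrt{2\Lambda}.\tag{7}$$
We will show that a window of length about $N$ contributes about $aU\Lambda$.

*(i) The lower bound.* On $[0,N]$ take $t_j=j+y_j$, with $y_0=y_N=0$ and $D(y)\le e_1$. By (7), $\max|y_j|=O(\Lambda^{-1/4})$, and so $e(t)=(1+o(1))D(y)$. By Lemma 3 and comparison, the expected supremum of $\varepsilon g-e$ over these partitions is at least
$$E\sup_{D(y)\le e_1}\{(1-o(1))\,\varepsilon\mathcal W(y)-(1+o(1))D(y)\}.$$
After the scaling in (4), the restriction becomes $D\le(1+o(1))N\Lambda^{3/2}$. By Lemma 2(a), the expectation is $(a+o(1))U\Lambda$.

Use $\max(0,\lfloor T/N\rfloor-1)$ consecutive windows of this kind. Divide the remaining length $T'$ into $\max(1,\lfloor T'\rfloor)$ equal blocks. These have bounded total energy $e$, and their noise has mean zero. This proves the lower bound, using only the partitions allowed in the last sentence of the lemma.

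*(ii) Removing irregular blocks.* Let $\chi$ be the largest oscillation of $W$ on a subinterval of $[0,T]$ of length at most one. By (6), a block of length $\ell$ has $|g|\le\chi\ell(\ell+1)$. Hence $Q\le CT(1+\chi)^2$. Since $P\{\chi>x\}\le C(T+1)e^{-cx^2}$, the event $\{\chi>\Lambda\}$ contributes at most $o(1)$ to $EQ$.

Suppose that $\chi\le\Lambda$. A block of length $\ell>2$ has $\phi(\ell)\ge\ell^3/12$. Splitting it into $\lceil\ell\rceil$ equal blocks leaves energy at most $1/6$, and changes $\varepsilon g$ by at most $C\varepsilon\Lambda\ell^3$. For small $\varepsilon$ the split is an improvement. We may therefore assume that all blocks have length at most $2$.

Fix $0<\delta<1/10$, and use windows of length $N_1=\lfloor(1-3\delta)N\rfloor$. Assign each block to the window containing its left endpoint. The blocks assigned to one window have $|\varepsilon g|\le3\varepsilon\Lambda N\le3\lambda^{1/2}$. Thus a final incomplete window contributes at most $o(1)$, and a window with energy above $3\lambda^{1/2}$ contributes a negative amount.

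The contribution of a complete window is consequently at most a translated copy of $\max(0,S)$, where
$$S=\sup_{t\in\mathcal T}\{\varepsilon g(t)-e(t)\},$$
$$\mathcal T=\{t:\ t_0\in[0,2],\ t_m\in[N_1,N_1+2],\ e(t)\le3\lambda^{1/2}\}.$$
The number $m$ of blocks is free in this definition. Since $\phi(\ell)\ge(\ell-1)^2/3$, all blocks in $\mathcal T$ have length $1+O(\lambda^{1/4})$. Hence $N/2\le m\le(1-2\delta)N$, and
$$e(t)=(1+o(1))\,\tfrac12\sum(t_j-t_{j-1}-1)^2 .$$
By (7), $\varepsilon g(t)$ has standard deviation at most $\sigma=CU\sqrt\Lambda$ throughout $\mathcal T$.

*(iii) A rough upper bound.* Classify $t\in\mathcal T$ by the values of $m$, $\lfloor t_0/v\rfloor$ and $\lfloor t_m/v\rfloor$. There are at most $\lambda^{-2}$ classes. Within a class write $t_j=r_j+y_j$, where $r_j$ interpolates linearly between $v\lfloor t_0/v\rfloor$ and $v\lfloor t_m/v\rfloor$. Then $y_0,y_m\in[0,v]$. If $r$ has slope $1+\tau$, then
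$$\tfrac12\sum(t_j-t_{j-1}-1)^2=D(y)+\tau(y_m-y_0)+\tfrac12m\tau^2\ge D(y)-U.\tag{8}$$

Apply the first bound of Lemma 3, comparison, (8), and Lemma 2(b) with $k=\lfloor\delta N\rfloor$. They show that the supremum of $\varepsilon g-e/2$ over any one class has mean at most $CU\Lambda$. Taking the maximum over classes adds at most $C\sigma\sqrt\Lambda$. Thus
$$S'=\sup_{\mathcal T}(\varepsilon g-e/2)\qquad\text{satisfies}\qquad ES'\le CU\Lambda .$$
Partitions with $e(t)>e_1$ have $\varepsilon g-e\le S'-e_1/2$. Since $e_1=U\Lambda^{3/2}$, concentration gives $E(S'-e_1/2)_+=o(U)$.

*(iv) The sharp upper bound.* It remains to treat partitions with $e(t)\le e_1$. By (7) they satisfy $|t_m-t_0-m|=o(1)$. So $m$ takes a bounded number of values, and only $O(\Lambda^2)$ classes occur. By (7) and (8), they also satisfy $\max|y_j|=O(\Lambda^{-1/4})$.

The second part of Lemma 3 now applies within each class. Comparison, (8) and Lemma 2 bound the mean supremum of $\varepsilon g-e$ over a class by
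$$(1+o(1))\lambda^2EM_N+CU/\delta=(a+o(1))U\Lambda .$$
Taking the maximum over classes adds only $C\sigma\sqrt{\log\Lambda}=o(U\Lambda)$. Together with (iii), this gives $E\max(0,S)\le(a+o(1))U\Lambda$. There are at most $T/N_1$ complete windows, so
$$EQ\le\frac{a+o(1)}{1-3\delta}\,T\lambda^2\Lambda+o(1).$$
Since $\delta$ is arbitrary, the lemma follows. □

## 4. The probability of the data.

The ratio of the model's density of the data to the true density is $(1-p)^{n-1}q^{-1}Z(1)$. The next theorem therefore includes a two-term expansion for the expected log probability of the data. Its first term is the usual compromise between bias and a penalty for each block. Its second term is the gain from fitting the change points to the noise.

**THEOREM 1.** *Assume* (A) *and* (B). *There is $\eta\in(0,1)$, depending only on $c_1$, such that for each fixed $s>0$ with $|s^2-1|\le\eta$,*
$$F(s)=-\tfrac32KL+\left(\tfrac13as^{4/3}+o(1)\right)\Gamma\,(4n)^{1/3}\log\log n.\tag{9}$$

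**PROOF.** We cut the sequence into pieces on which $f$ is practically linear. On each piece we then compare the sum over partitions with the supremum in Lemma 4.

*(i) Pieces.* Put $H=\lfloor n^{2/3}L^2\rfloor$ and $u=\lfloor n^{2/3}L^{-6}\rfloor$. Cut $\{1,\ldots,n\}$ at the multiples of $H$ and at the exceptional points of $f$. An observation lying exactly at an exceptional point forms a piece by itself. There are $O(n^{1/3}L^{-2})$ pieces, so an error of $O(L)$ in each is negligible.

For a piece $J$, let $d=f'(t_J)/n$, where $nt_J$ is any point of $J$; put $d=0$ for an exceptional piece. Set $K_J=|J|(d^2/12L)^{1/3}$. Then $K_J\le CL^{5/3}$. Since $|f'|^{2/3}$ is piecewise Hölder continuous,
$$\sum_JK_J=K\{1+O(n^{-1/5})\}.\tag{10}$$

Write $\xi_i=W(i)-W(i-1)$ for a Brownian motion $W$, and identify the block $\{i+1,\ldots,j\}$ with the interval $(i,j]$. For any real interval $I=(x,y]$ in $J$, define
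$$G_I^\circ=d\,g(x,y),\qquad B_I^\circ=d^2(y-x)^3/12 .$$
When $I$ is a block, $G_I$ and $G_I^\circ$ are Wiener integrals. Their integrands have $L^2$ norms $O(L^3)$, and differ pointwise by $O(H^2/n^2+1/n)$. They therefore differ in $L^2$ norm by $O(n^{-1/3}L^5)$, and so
$$|B_I-B_I^\circ|\le n^{-1/5}.\tag{11}$$

Let $\Omega$ be the event that $|G_I-G_I^\circ|\le1$ for all blocks contained in a piece, and that
$$|W(y)-W(x)|^2\le C_0(y-x+1)\log n,\qquad0\le x<y\le n .$$
For a suitable absolute constant $C_0$, we have $P(\Omega^c)\le n^{-10}$ for large $n$. The variable $\log Z(s)$ and the bounds for it given below have $L^2$ norms $O(n^3)$. Thus $\Omega^c$ contributes $o(1)$ to their expectations.

On $\Omega$ we have $z_I^2\le2C_0\log n$ for every block. Also, by (6), moving an endpoint of an interval $I\subset J$ by at most $uL$ changes $G_I^\circ$ by at most $C|d|H\sqrt{uL^2}$, and changes $B_I^\circ$ by at most $Cd^2H^2uL$. Both quantities are bounded, so
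$$\text{such a move changes }G_I^\circ\text{ and }B_I^\circ\text{ by }O(1).\tag{12}$$

For $x>0$, let $\mathcal M_J(x)$ be the supremum of $sG^\circ(\rho)-B^\circ(\rho)/2-xb$ over real partitions of $J$. Measure length in units of $(12x/d^2)^{1/3}$, so that $J$ has length $T=K_J(L/x)^{1/3}$. The objective becomes, in distribution,
$$s\sqrt{12x}\,g(t)-x\sum\left(\tfrac12\ell^3+1\right)=-\tfrac32xT+3x\{\varepsilon g(t)-e(t)\},\qquad\varepsilon=\frac{2s}{\sqrt{3x}} .$$
Take $x=L_\pm=L\pm L^{1/4}$. Then $T\le\varepsilon^{-4}$ for large $n$, and Lemma 4 gives, uniformly in $J$,
$$E\mathcal M_J(L_\pm)=-\tfrac32LK_J+\left(\tfrac13as^{4/3}+o(1)\right)K_J(48L)^{1/3}\log L+O(L).\tag{13}$$
If $d=0$, this is immediate. Now $K(48L)^{1/3}=\Gamma(4n)^{1/3}$ and $\log L\sim\log\log n$. By (10), the sum of (13) over all pieces is the right side of (9).

*(ii) The lower bound.* Keep in (3) only the partitions containing all the cuts. The sum then factors as $\prod Z_J$.

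Let $\rho$ be a real partition of $J$ of the restricted kind in Lemma 4, for $x=L_+$. If it has more than one block, all its blocks are much longer than $u$. Replace each interior endpoint by any of the next $u$ integers. This produces $u^{b-1}$ distinct partitions.

On $\Omega$, by (11) and (12), each of them has weight in (3) at least
$$\left\{q(1+\sigma_0^2H)^{-1/2}\right\}^b\exp\{sG^\circ(\rho)-B^\circ(\rho)/2-Cb-CL\}.$$
Here the last term in the exponent of (3) is bounded for blocks longer than $u$, and is $O(L)$ if $J$ is a single shorter block. Since $quH^{-1/2}\ge ce^{-L}L^{-7}$, we obtain
$$\log Z_J\ge sG^\circ(\rho)-B^\circ(\rho)/2-L_+b-CL .$$
Take the supremum over $\rho$, and then expectations. The restricted form of (13) gives the lower bound in (9). Only partitions with $O(n^{1/3})$ blocks in total have been used.

*(iii) Inserting the cuts.* Drop the last term of the exponent in (3), and call the resulting weight of a block $w_I$. Suppose that $I$ is split into $I'$ and $I''$. Let $\nu$ be the vector equal to $\bar\theta_{I'}-\bar\theta_I$ on $I'$ and to $\bar\theta_{I''}-\bar\theta_I$ on $I''$. Then
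$$\left(sG_I-\tfrac12B_I\right)-\left(sG_{I'}-\tfrac12B_{I'}\right)-\left(sG_{I''}-\tfrac12B_{I''}\right)=-s\,\xi\cdot\nu-\tfrac12\|\nu\|^2,$$
which is at most $s^2(z_{I'}^2+z_{I''}^2)/2$. It follows that $w_I\le e^{CL}w_{I'}w_{I''}$ on $\Omega$.

Inserting a given cut is at most a two-to-one operation on partitions. Hence, on $\Omega$,
$$Z(s)\le\prod_Je^{CL}Z_J^+,\qquad Z_J^+=\sum_{\rho\text{ of }J}\ \prod_{I\in\rho}w_I .$$

*(iv) The upper bound within a piece.* Call a block *short* if its length is at most $uL$, and *long* otherwise. Suppose that $\rho$ has $k$ long blocks; then $k\le2L^7$. Merge the short blocks one at a time into neighbors, until $\max(k,1)$ blocks remain. By (12), each merger changes $sG^\circ-B^\circ/2$ by $O(1)$. Thus, on $\Omega$,
$$sG(\rho)-B(\rho)/2\le\mathcal M_J(L_-)+(k+1)L_-+Cb.\tag{14}$$

We must still control the terms $z_I^2$. Take a grid of spacing $u$ in $J$, and let $\zeta$ be the maximum of $\{W(y)-W(x)\}^2/(y-x)$ over pairs of grid points. There are $O(L^{16})$ pairs, so $L^7E(\zeta-L^{1/5})_+\to0$. Rounding endpoints to the grid shows that, on $\Omega$, every long block has $z_I^2\le4\zeta+C$.

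For short blocks, choose $\eta=\min\{1/2,\,c_1/(4C_0)\}$. On $\Omega$,
$$e^{s^2z_I^2/2}\le n^{2C_0\eta}e^{(1-\eta)z_I^2/2}\le e^{L/2}e^{(1-\eta)z_I^2/2}.$$
Combining these bounds with (14) gives
$$Z_J^+\le\exp\left\{\mathcal M_J(L_-)+L+CL^7(\zeta-L^{1/5})_+\right\}Y,\qquad Y=\sum_{\rho\text{ of }J}\ \prod_{I\in\rho}y_I,$$
where
$$y_I=\begin{cases}Cq\,\ell^{-1/2}\exp(L_-+CL^{1/5}),&I\text{ long},\\[2pt] Cq\,\ell^{-1/2}\exp\{L/2+(1-\eta)z_I^2/2\},&I\text{ short}.\end{cases}$$

The $y_I$ for disjoint blocks are independent, and $Ey_I$ depends only on the length $\ell$. Since $q\sqrt H\le Le^{-L}$, the sum of $Ey_I$ over $\ell=1,\ldots,H$ is at most
$$CL\left\{\exp(-L^{1/4}+CL^{1/5})+\eta^{-1/2}e^{-L/2}\right\}.$$
This is less than $1/2$ for large $n$. Summing over all sequences of block lengths gives $EY\le\sum_{b\ge1}2^{-b}=1$, and therefore $E\log(1+Y)\le\log2$. It follows that
$$F(s)\le\sum_J\{E\mathcal M_J(L_-)+CL\}+o(1).$$
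With (13), this is the upper bound in (9). □

## 5. The posterior variance and the error of the posterior mean.

The leading term of (9) does not involve $s$, so the posterior variance is determined by the second term.

**THEOREM 2.** *Assume* (A) *and* (B). *Then*
$$V\sim\tfrac49\,a\,\Gamma\,(4n)^{1/3}\log\log n .$$

**PROOF.** By Theorem 1, the convex functions
$$\frac{F(s)+\frac32KL}{\Gamma(4n)^{1/3}\log\log n}$$
converge near $s=1$ to $as^{4/3}/3$. Their derivatives at $1$ therefore converge to $4a/9$. Apply Lemma 1. □

The leading term of (9) determines the error and the blocks.

**THEOREM 3.** *Assume* (A) *and* (B). *Then each of*
$$\frac bK,\qquad\frac{\|\mu-\theta\|^2}{KL},\qquad\frac{\|\hat\mu-\theta\|^2}{KL}$$
*converges to $1$ in mean. For each $\delta>0$, the expected number of blocks $(i,j]$ of $\rho$ with*
$$\left|\frac{j-i}{h(j/n)}-1\right|>\delta$$
*is $o(K)$.*

**PROOF.** In the definition of $Z(1)$, multiply $\|\mu-\theta\|^2$ by $\beta$. This is the same as replacing $f$, $\sigma_0$ and $s=1$ by $\sqrt\beta f$, $\sqrt\beta\sigma_0$ and $s=\beta^{-1/2}$. By Theorem 1, for $\beta$ near $1$ the expected logarithm is $-\frac32\beta^{1/3}KL(1+o(1))$. It is convex in $\beta$, so we may differentiate at $\beta=1$ to obtain
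$$E\|\mu-\theta\|^2\sim KL.\tag{15}$$

Next multiply the weight of each partition by $e^{-xLb}$, with $x$ near zero. This replaces $L$ by $(1+x)L$, and the expected logarithm becomes $-\frac32(1+x)^{2/3}KL(1+o(1))$. Differentiating at $x=0$ gives $Eb\sim K$.

Now insert into $\rho$ the $o(K)$ cuts used in Theorem 1. Let the new partition have $b'$ blocks, so that $Eb'\sim K$. For a block $I$ of length $\ell$ in a piece with slope $d$, put $x_I=\ell(d^2/12L)^{1/3}$. Refining a partition decreases $B$. Hence, by (10) and (11),
$$\sum x_I=K+o(K),\qquad\|\mu-\theta\|^2\ge B(\rho)\ge L\sum x_I^3-n^{-1/5}b'.\tag{16}$$
With (15), this yields
$$2E\sum(x_I-1)^2\le6E\sum\phi(x_I)=E\sum x_I^3-3\sum x_I+2Eb'\le o(K).$$
Only $o(K)$ blocks of $\rho$ were cut. For an uncut block $I=(i,j]$, apart from the exceptional pieces, $x_I$ differs from $(j-i)/h(j/n)$ by $o(1)$ uniformly. The assertion about block lengths follows.

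By the Cauchy–Schwarz inequality, $E|b'-\sum x_I|=o(K)$, so $b/K\to1$ in mean. Since $x^3\ge3x-2$, (16) now gives $E(KL-\|\mu-\theta\|^2)_+=o(KL)$. Together with (15), this proves that $\|\mu-\theta\|^2/(KL)\to1$ in mean. Finally, $E\|\mu-\hat\mu\|^2=V=o(KL)$ by Theorem 2, so the same holds for $\hat\mu$. □

When $p=n^{-\gamma}$ we have $L\sim(\gamma-1/3)\log n$, and Theorems 2 and 3 give (1) and (2). The spacing $|f'|^{-2/3}$ is the classical best allocation of a given number of steps; see McClure (1975), and Kogure (1987) for histograms. The posterior thus allocates its blocks in the best proportions. Their total number is too small, by a factor of order $(\log n)^{1/3}$, to minimize the mean square error.

## 6. Unknown probability of change.

In practice $p$ is not known. Barry and Hartigan (1993) give it a uniform distribution on $(0,p_0)$. We show that this choice leads to the same law.

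**THEOREM 4.** *Assume* (A), *and let $p$ be uniform on $(0,p_0)$ for a fixed $0<p_0\le1$. Then the conclusions of Theorems* 2 *and* 3 *hold with $L=\frac13\log n$.*

**PROOF.** The prior probability of a partition is
$$p(\rho)=p_0^{-1}\int_0^{p_0}p^{b-1}(1-p)^{n-b}\,dp .$$
Put $b_n=n^{1/3}(\log n)^2$. Integrating over $(n^{-2/3},2n^{-2/3})$ gives a lower bound, and integrating over $(0,1)$ gives an upper bound. For $b\le b_n$,
$$e^{-4n^{1/3}}(n^{-2/3})^b\le p(\rho)\le p_0^{-1}(b_n/n)^{b-1}.\tag{17}$$
The two bounds correspond to $L=\frac13\log n$ and to $L=\frac13\log n-2\log\log n$. The associated values of $KL$ differ by $o(n^{1/3})$.

The lower bound in Theorem 1 used only partitions with $O(n^{1/3})$ blocks. Hence (9) holds for the weights $p(\rho)$ restricted to $b\le b_n$. It also holds after either of the two modifications made in the proof of Theorem 3. Theorems 2 and 3 therefore hold for the posterior conditioned on $b\le b_n$.

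Let $\pi_n$ be the posterior probability of $b>b_n$. Given any $\rho$, the posterior mean of $\|\mu\|^2$ is at most $n+\|\mathbf X\|^2$. It is thus enough to show that $E\pi_n$ decreases faster than every power of $n$. We use a testing argument of the kind introduced by Schwartz (1965).

Let $T=\sum\theta_i\operatorname{sgn}X_i$. Under the true distribution, $ET\ge2c_0n$ for some $c_0>0$, and so $P\{T<c_0n\}\le e^{-cn}$. We claim that, under the model,
$$P\{b>b_n,\ T\ge c_0n\}\le e^{-cb_n}.\tag{18}$$
Condition on $p$. If $p\le b_n/(4n)$, the claim is a binomial tail bound.

Otherwise divide the sequence into cells of length $k=\lceil A/p\rceil$, where $A$ is a large constant. The cells are independently free of interior change points, each with probability at most $e^{1-A}$. A block of length $\ell>4k$ contains at least $\ell/(2k)$ such cells. So, for large $A$, the blocks longer than $4k$ contribute at most $c_0n/2$ to $T$, except with probability $e^{-cn/k}$.

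Given $\rho$, the contributions of the other blocks are independent and symmetric. They are bounded by a constant times the block lengths, whose squares sum to at most $4kn$. By Hoeffding's inequality, their sum exceeds $c_0n/2$ with probability at most $e^{-cn/k}$. Since $n/k\ge cb_n$, this proves (18).

Let $R$ be the ratio of the model's density of the data to the true density. Fix a partition with $O(n^{1/3})$ blocks, each of length at most $n^{2/3}$, on each of which $f$ is smooth. Consider the vectors $\mu$ on this partition whose levels are within $1/n$ of the block averages of $\theta$. They satisfy $\|\mu-\theta\|^2\le Cn^{1/3}$, and by (17) they have prior mass at least $\exp(-Cn^{1/3}\log n)$.

By Jensen's inequality on this set, $\log R$ is at least $-Cn^{1/3}\log n$ plus a centered normal variable of variance $O(n^{1/3})$. Thus $R\ge\exp(-C'n^{1/3}\log n)$, except with probability $e^{-n^{1/3}}$. The left side of (18) equals $E[\pi_nR;\,T\ge c_0n]$. Therefore
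$$E\pi_n\le e^{-cn}+e^{-n^{1/3}}+\exp(C'n^{1/3}\log n-cb_n),$$
as required. □

## 7. Averaging over partitions.

When partitions are drawn independently of the data, averaging over them can cancel the leading bias of a step function and improve the rate of convergence [Arlot and Genuer (2014)]. Randrianarisoa (2022) obtains smoothing in a Bayesian setting by building the averaging into the prior. Our results measure what averaging over the posterior achieves, under the assumptions of Sections 5 and 6.

Compare $\hat\mu$ with the estimate $E(\mu\mid\rho,\mathbf X)$ based on one partition drawn from the posterior. The total posterior variance given $\rho$ is at most $b$, and $Eb=o(V)$. So the reduction in total squared error due to averaging is $V(1+o(1))$. As a fraction of the error, it is
$$\frac V{KL}\sim\frac{4\cdot48^{1/3}a}9\,\frac{\log L}{L^{2/3}}\to0 .$$
The choice of prior, by contrast, matters at first order. The mean square error is asymptotic to $\Gamma(\log n/n)^{2/3}$ times $1/3$ when $p=1/n$, and times $108^{-1/3}$ when $p$ is uniform.

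By Lemma 1, $V$ also equals $\sum\operatorname{Cov}(\hat\mu_i,X_i)$, the degrees of freedom of the posterior mean. Tibshirani (2015) studies the excess of this quantity over the number of fitted parameters in subset selection. Here each block uses $\frac49a(48L)^{1/3}\log L$ degrees of freedom asymptotically, so no fixed allowance per change point is adequate.

The posterior also understates its own error. By Markov's inequality, a credible ball of fixed level centered at $\hat\mu$ has squared radius $O_p(V)$. By Theorem 3, its probability of covering $\theta$ tends to zero, even if the radius is multiplied by any factor that is $o\{(\log n)^{1/3}/(\log\log n)^{1/2}\}$.

These are limit theorems, and $\log\log n$ grows too slowly for (1) to serve as a numerical approximation at ordinary sample sizes. We have not treated an unknown error variance, the histogram model, or the polynomial cohesions of Barry and Hartigan (1992). For those cohesions very short blocks have probability of order one, so step (iv) in the proof of Theorem 1 does not apply. Whether they obey the same law remains open.
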